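# Optimal Regret for Adaptive Reduced Rank Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive reduced rank regression is known to compete with a hard-thresholding oracle, provided that it receives a constant factor more samples and the feature spectrum follows a power law. We remove both requirements and strengthen the oracle. Our benchmark is the best algorithm that commutes with rotations of the response, chosen separately for each instance. We give an efficient algorithm that matches the benchmark's expected squared error, with leading constant one and the same sample size, up to an explicit remainder. We then prove that this remainder is optimal up to constants for every feature spectrum in the low signal-to-noise model, even for algorithms that know the feature covariance. When the eigenvalues decay as $j^{-\rho}$ and the number of responses is proportional to the sample size $n$, the remainder has order $n^{-(2\rho-1)/(2\rho+1)}$.

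## 1 Introduction

This paper concerns forecasting with the model $y=Mx+\epsilon$, where $M\in\mathbb R^{d_2\times d_1}$ may have far more entries than the number $n$ of observations. Worst-case risk says little about a particular data set in this regime. Wu, Wong, Liu, Li and Kanade [1] therefore proposed comparing an algorithm with an oracle on each individual $M$. We determine how close such a comparison can be.

**Current landscape.** The algorithm of [1] runs PCA on the features and then hard-thresholds the singular values of the regression matrix. Two guarantees are known for it.

(i) *Competitive analysis.* Theorem 4.10 of [1] compares the algorithm on $c_0n$ samples with a hard-thresholding oracle on $n$ samples. It assumes $d_2<n/\log^2n$ and feature eigenvalues $O(j^{-\rho})$ with $\rho\ge2$. Its error $f$ contains the terms $\xi/\delta^3$ and $\delta^{(\rho-1)/(\rho+1)}$, where $\xi\gg n^{-1/2}$ and $\delta$ is an eigengap. No tuning makes their sum smaller in order than $n^{-(\rho-1)/(8\rho+4)}$.

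(ii) *Rates.* Theorem 1 of the revised paper [2] gives the usual matrix denoising rate, with an unspecified constant, plus a polynomially small remainder.

Other rank-adaptive guarantees concern in-sample error [3], assume $n\ge d_1$ [4], or give rates under regularity conditions [5]. Kim et al. [6] compare spectral filters instance by instance for a scalar response.

The closest work in method builds on the Efron–Morris estimator [7], including [8, 9, 10]. For a normal mean matrix with $k$ columns and unit noise, Matsuda [9, Theorem 3.1] bounds its excess risk over the best *linear* rule by $2k(k+1)$. We allow nonlinear competitors and an unknown random design, and we identify the optimal remainder. To our knowledge it was not previously known.

| Result | Samples | Comparison | Spectrum | Remainder at $\rho=2$ |
|---|---|---|---|---|
| [1, Thm. 4.10] | $c_0n$ | hard thresholding | power law | $f^2\approx n^{-1/10}$ |
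| [2, Thm. 1] | $n$ | a rate, up to a constant | power law | $\approx n^{-1/76}$ |
| Theorem 4.3 | $n$ | all equivariant algorithms | arbitrary | $O(n^{-1/3})$ for all $d_2$; $O(n^{-3/5})$ for $d_2\asymp n$ |

Table 1: Remainders at constant signal and noise levels, after tuning. Theorem 4.10 of [1] uses unsquared error, so we list $f^2$. We use squared error, as do [1, Sec. 4.2] and [2].

**Research questions and contributions.**

*Research Q1. How strong can the benchmark be?* We admit every algorithm that is equivariant under rotations of $y$. It may know the feature covariance and $M^\top M$, and it may use unlimited computation. We prove that the best such algorithm is nearly linear in the responses (Sec. 3).

*Research Q2. How can it be matched without extra samples?* We estimate a shrinkage matrix in the principal component basis and keep only a staircase-shaped set of its entries (Sec. 4). No eigengap is needed.

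*Research Q3. What is the smallest possible remainder?* We give a formula in terms of the feature eigenvalues and prove matching upper and lower bounds, with no logarithmic loss (Theorem 4.3).

## 2 Preliminary

**Model.** Write $q=d_2$. We observe $n$ independent samples of $y=Mx+\epsilon$, where $x\sim N(0,C)$ and $\epsilon\sim N(0,\sigma^2I_q)$ are independent. The samples form the rows of $X\in\mathbb R^{n\times d_1}$ and $Y\in\mathbb R^{n\times q}$. The eigenvalues of $C$ are $\lambda_1\ge\lambda_2\ge\cdots$, with $\lambda_j=0$ for $j>d_1$. Put $\|A\|_C=\|AC^{1/2}\|_F$ and
$$\mathrm{Cost}(\hat M,M)=\mathbb E\|\hat M-M\|_C^2 .$$
This is the expected squared error of $\hat Mx$ as a forecast of $Mx$ at a fresh $x$. The loss is convex, so it suffices to consider deterministic algorithms.

**Assumptions.** For a constant $\kappa\ge1$, we assume
$$\|M\|\le\Upsilon,\qquad \Upsilon^2\operatorname{tr}C\le\kappa\sigma^2. \tag{1}$$
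This covers the normalization of [2], in which $\operatorname{tr}C=1$, $\Upsilon=O(1)$ and $\sigma\ge1$. The integers $n,d_1,d_2$ are arbitrary. Our algorithm is given $\sigma$ and $\Upsilon$, but not $C$.

**Notation.** We write $\|\cdot\|$ for the spectral norm, $|\cdot|$ for the Euclidean norm, and $s_{\min}$ for the least singular value. Constants in $\lesssim$ depend only on $\kappa$ unless stated otherwise. Our remainder is expressed through
$$a_j=\frac{n\Upsilon^2\lambda_j}{\sigma^2},\qquad h_j=\min\Big\{1,\frac{a_j}q\Big\},\qquad \phi_i=\max_{j\ge i}\min\{j,\;a_jh_i\},\qquad \Phi=\sum_{i=1}^{q}\phi_i. \tag{2}$$
The sequence $\phi_i$ is nonincreasing, and $\phi_i\ge h_i\min\{a_i,1\}$. In particular, $\Phi\ge1/q$ when $a_1\ge1$.

Replacing $(x,y,M)$ by $(\Upsilon x/\sigma,\,y/\sigma,\,M/\Upsilon)$ reduces the problem to $\sigma=\Upsilon=1$. We use these units except in the statements of Sec. 4.3.

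## 3 The benchmark and its near-linearity

**Definition 3.1.** An algorithm is *equivariant* if $\hat M(X,YO^\top)=O\hat M(X,Y)$ for every orthogonal $q\times q$ matrix $O$. Let $\mathrm{OPT}(M)$ be the infimum of $\mathrm{Cost}(\hat M,M)$ over equivariant algorithms. The *regret* of any algorithm at $M$ is $\mathrm{Cost}(\hat M,M)-\mathrm{OPT}(M)$.

The infimum is taken after $(C,M)$ is fixed. It covers reduced rank, ridge, reduced rank ridge and nuclear norm regression with oracle tuning. It also covers any fixed feature map followed by any singular value shrinkage.

**Lemma 3.2.** Generate the data from $OM$, where $O$ is Haar distributed, and let $\bar M=\mathbb E[OM\mid X,Y]$. Every algorithm satisfies
$$\mathbb E_O\,\mathrm{Cost}(\hat M,OM)=\mathrm{OPT}(M)+\mathbb E\|\hat M-\bar M\|_C^2 .$$

*Proof.* Orthogonality of conditional expectation gives the identity with $\mathbb E\|\bar M-OM\|_C^2$ in place of $\mathrm{OPT}(M)$. An equivariant algorithm has constant cost on the orbit $\{OM\}$, and $\bar M$ is equivariant. Hence the two quantities agree. ∎

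Thus $\mathrm{OPT}(M)$ is also the minimax cost over the orbit of $M$, among all algorithms.

**The linear oracle.** Let
$$B=M^\top M,\qquad H=MX^\top XM^\top,\qquad \Gamma=M^\top(I+H/q)^{-1}M,\qquad W^\circ=(XBX^\top+qI)^{-1}XB .$$
For any $W$ that depends only on $X$, completing the square gives
$$\begin{aligned}\mathbb E[(Y^\top W-M)^\top(Y^\top W-M)\mid X]&=(I-X^\top W)^\top B(I-X^\top W)+qW^\top W\\&=\Gamma+(W-W^\circ)^\top(XBX^\top+qI)(W-W^\circ).\end{aligned}\tag{3}$$
So $M^\circ=Y^\top W^\circ$ is the best rule of this form. Put $\mathrm{df}=\operatorname{tr}H(H+qI)^{-1}$.

**Proposition 3.3.** In the setting of Lemma 3.2:

(i) For every $X$, we have $\mathbb E[(\bar M-OM)^\top(\bar M-OM)\mid X]\succeq(1-8\,\mathrm{df}/q)\,\Gamma$.

(ii) Under (1), $\mathrm{Cost}(M^\circ,M)-\mathrm{OPT}(M)=\mathbb E\|M^\circ-\bar M\|_C^2\lesssim\Phi/n$.

**Interpretation.** Nonlinear processing saves at most a fraction $8\,\mathrm{df}/q$ of the error, whatever the design. For a single mean vector, the near-linearity of the best equivariant rule goes back to Stein; see [11]. Our proof (App. B) integrates by parts on the orthogonal group, as in Wahl's equivariant van Trees inequality [12]. To obtain $\mathrm{df}$, we use only rotations that fix the much stronger signal directions.

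## 4 Staircase shrinkage regression

The algorithm has two components.

**C1. Cutting the features (Sec. 4.1).** We keep the $j$-th principal component as long as the $j$-th eigenvalue of $X^\top X$ is at least $j$.

**C2. Masked shrinkage (Sec. 4.2).** We form an Efron–Morris shrinkage matrix and delete the entries that are too expensive to learn. Masking is borrowed from covariance estimation [13].

> **STAIRCASE**$(X,Y)$, in units where $\sigma=\Upsilon=1$
>
> 1. Compute the SVD $X=U\Lambda^{1/2}V^\top$, with $\Lambda=\operatorname{diag}(\hat a_1\ge\hat a_2\ge\cdots)$. Set $\hat h_i=\min\{1,\hat a_i/q\}$.
> 2. Let $k=\max\{j:\hat a_j\ge j\}$. If there is no such $j$, set $k=0$ and return $0$.
> 3. Let $T=Y^\top U_k$. If $k>q/8$, return $\hat M=T\Lambda_k^{-1/2}V_k^\top$.
> 4. Let $\hat A=I_k-q(T^\top T)^{-1}$.
> 5. Let $\mathcal M$ zero out the entries $(i,j)$ and $(j,i)$ whenever $i\le j$ and $\hat a_j\hat h_i<j$.
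> 6. Return $\hat M=T\,\mathcal M(\hat A)\,\Lambda_k^{-1/2}V_k^\top$.

Figure 1: The algorithm uses one SVD and one $k\times k$ inversion. It is equivariant.

### 4.1 Cutting the features

Let $\Sigma_k=\mathbb E[T^\top T\mid X]$ and $A^\flat=I_k-q\Sigma_k^{-1}$. Define $M^\flat=TA^\flat\Lambda_k^{-1/2}V_k^\top$, which is the linear oracle on the retained components.

**Proposition 4.1.** $\ n\,\mathbb E\big[\mathbf 1_{k\le q/8}\|M^\flat-M^\circ\|_C^2\big]\lesssim\Phi+1/q$.

**Interpretation.** We pay only for the part of the discarded signal that the oracle could have recovered. When $q$ is large, this can be far less than the discarded signal itself. The proof is in App. C.1.

### 4.2 Masked shrinkage

**Proposition 4.2.** $\ n\,\mathbb E\big[\mathbf 1_{k\le q/8}\|\hat M-M^\flat\|_C^2+\mathbf 1_{k>q/8}\|\hat M-M\|_C^2\big]\lesssim\Phi+1/q$.

**Analysis outline.** The proof (App. C.2) has two main steps.

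*Step 1. Bias.* Deleting row $i$ of the shrinkage matrix from position $j$ onward costs $O(\hat a_j\hat h_i/n)$.

*Step 2. Variance.* To first order, each retained entry costs $O(1/n)$. Keeping row $i$ up to position $j$ therefore costs $O(j/n)$.

Line 5 balances these costs in each row, which produces (2).

### 4.3 Optimality of the algorithm

**Theorem 4.3.** Assume (1). There are constants $c_1,c_2>0$, depending only on $\kappa$, such that the following hold for all $n,d_1,d_2$ and $C$.

(i) For every $M$ with $\|M\|\le\Upsilon$, the output of STAIRCASE satisfies
$$\mathrm{Cost}(\hat M,M)\le\mathrm{OPT}(M)+c_1\frac{\sigma^2}n\Big(\Phi+\frac1{d_2}\Big).$$

(ii) If $n\Upsilon^2\lambda_1\ge\sigma^2$, then every algorithm $\tilde M$, even one that knows $C$, satisfies
$$\sup_{\|M\|\le\Upsilon}\big[\mathrm{Cost}(\tilde M,M)-\mathrm{OPT}(M)\big]\ge c_2\frac{\sigma^2}n\Big(\Phi+\frac1{d_2}\Big).$$

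*Proof.* By Lemma 3.2, the regret in (i) equals $\mathbb E\|\hat M-\bar M\|_C^2$. Condition on $X$. If $k>q/8$, orthogonality bounds this distance by the conditional cost of $\hat M$. Otherwise write
$$\hat M-\bar M=(\hat M-M^\flat)+(M^\flat-M^\circ)+(M^\circ-\bar M).$$
All these rules are equivariant, so the expected distances are the same under $M$ and $OM$. Propositions 4.2, 4.1 and 3.3 now give (i). Part (ii) is proved in App. D. ∎

**Corollary 4.4 (power laws).** Suppose $a_j\le\nu j^{-\rho}$ for all $j$, with $\rho>1$ and $\nu\ge1$. With constants that also depend on $\rho$, the regret of STAIRCASE is at most of order
$$\frac{\sigma^2}n\min\Big\{d_2\,\nu^{\frac1{\rho+1}},\ \ \Big(\frac{\nu^2}{d_2}\Big)^{\frac2{2\rho+1}},\ \ \frac{\nu^2}{d_2}\Big\}.$$
If also $a_j=\nu j^{-\rho}$ for $j\le\nu^{1/(\rho+1)}$, no algorithm has worst-case regret of smaller order.

At constant $\sigma$ and $\Upsilon$, the assumption $\lambda_j=O(j^{-\rho})$ allows $\nu\asymp n$. The regret is then $O(n^{-(\rho-1)/(\rho+1)})$ for every $d_2$, and $O(n^{-(2\rho-1)/(2\rho+1)})$ for $d_2\asymp n$.

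The oracle of [1] is also told the signal in the trailing feature directions. Let $P_\ell$ project onto the top $\ell$ eigenvectors of $C$, and put $M_+=MP_\ell$ and $M_-=M-M_+$. An *$\ell$-oracle* applies an equivariant algorithm to $(X,Y-XM_-^\top)$ and adds $M_-$ to the result. The benchmark family of [1] is the special case of hard thresholding.

**Corollary 4.5.** For every $\ell$ and every $\ell$-oracle $\mathcal A$ using the same $n$ samples,
$$\mathrm{Cost}(\hat M,M)\le\mathrm{Cost}(\mathcal A,M)+\Big(1+\frac\kappa{d_2}\Big)\|M_-\|_C^2+O\Big(\frac{\sigma^2}n\Big(\Phi+\frac1{d_2}\Big)\Big).$$

Both corollaries are proved in App. E. We add three remarks.

(i) The term $\|M_-\|_C^2\le\Upsilon^2\sum_{j>\ell}\lambda_j$ is the tail term already present in [1]. Under their power law, it is $O(n^{-(\rho-1)/(\rho+1)})$ for all $\ell\ge n^{1/(\rho+1)}$.

(ii) Let $s_i$ be the singular values of $MC^{1/2}$. Inequality (6) below gives $\mathrm{OPT}(M)\le\sum_i\min\{s_i^2,O(\sigma^2d_2/n)\}$. So Theorem 4.3 also yields the main terms of [2, Theorem 1], in expectation, with a smaller remainder.

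(iii) Our remainder is additive. A remainder proportional to $\|M\|_C^2$ would force any algorithm to output zero almost surely, because $\mathrm{OPT}(0)=0$.

## 5 Conclusion

In the low signal-to-noise Gaussian model, one efficient algorithm competes with all response-equivariant algorithms on every instance, without extra samples or a decay assumption. Its remainder $\sigma^2\Phi/n$ cannot be improved in order once $a_1\ge1$. We have not determined the sharp constant in the remainder, or its form when (1) fails.

## A Building blocks

### A.1 Existing results

Let $Z$ be a $p\times m$ standard Gaussian matrix, $D$ a fixed matrix, and $t>0$.

**(G1)** Each of the events $\|ZD\|>(\sqrt p+t)\|D\|+\|D\|_F$ and, for $p\ge m$, $s_{\min}(Z)<\sqrt p-\sqrt m-t$ has probability at most $e^{-t^2/2}$ [14, Sec. 10.1; 15].

**(G2)** For $p\ge m$, we have $\Pr[s_{\min}(Z)\le t(p-m+1)/(e\sqrt p)]\le t^{p-m+1}$. This is the Chen–Dongarra bound [14, Prop. A.3]. For $m=1$ it follows from the chi-square Chernoff bound.

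**(G3)** A $p\times m$ matrix with independent centered entries bounded by 1 has norm $O(\sqrt p+\sqrt m+t)$ with probability at least $1-2e^{-t^2}$ [16, Thm. 4.4.5].

**(G4)** For polynomials of degree at most four in Gaussian variables, the $L^2$ norm is at most an absolute constant times the $L^1$ norm [17, Ch. 5].

We also use von Neumann's inequality $\operatorname{tr}(AA')\le\sum_i\lambda_i(A)\lambda_i(A')$ for positive semidefinite $A,A'$.

### A.2 Three lemmas

**Lemma A.1.** Let $L\ge1$ be the smallest number such that
$$L^{-1}(nC+I)\preceq X^\top X+I\preceq L(nC+I).$$
For each fixed $p$, $\mathbb EL^p$ is bounded by a constant depending only on $p$ and $\kappa$.

*Proof.* Take $C$ diagonal and write $X=ZC^{1/2}$. The matrix $D=C^{1/2}(nC+I)^{-1/2}$ has $\|D\|\le n^{-1/2}$ and $\|D\|_F^2\le\kappa$. The right inequality holds with constant $1+\|ZD\|^2$, whose moments are bounded by (G1).

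For the left inequality, split $X=[X_1,X_2]$ and $Z=[Z_1,Z_2]$ after $\min\{\lfloor n/4\rfloor,d_1\}$ columns. The eigenvalues of $C$ in the second part are at most $4\kappa/n$. By (G1), with probability at least $1-2e^{-n/32}$ we have $s_{\min}(Z_1)\ge\sqrt n/4$ and $\|X_2\|\le5\sqrt\kappa$; conditions on empty blocks are omitted. On this event every $v=(v_1,v_2)$ satisfies
$$\sqrt n\,|C^{1/2}v|\le4|X_1v_1|+2\sqrt\kappa|v|\le4|Xv|+22\sqrt\kappa|v|.$$
Off this event the constant $n\kappa+1$ works, and $(n\kappa+1)^pe^{-n/32}$ is bounded. ∎

**Lemma A.2.** Let $T=\Theta+G\in\mathbb R^{q\times k}$, where $\Theta$ is fixed, $G$ is standard Gaussian, and $1\le k\le q/8$. Put $\Sigma=\Theta^\top\Theta+qI$ and $F=\Sigma^{-1/2}T^\top T\Sigma^{-1/2}$, so that $\mathbb EF=I$. Then:

(a) $\operatorname{Var}\langle F,R\rangle\le6\|R\|_F^2/q$ for every fixed $R$;

(b) $\mathbb E\|F-I\|^p=O_p((k/q)^{p/2})$ for each $p\ge1$;

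(c) $\mathbb E\|F^{-1}\|^{5/2}=O(1)$.

*Proof.* Note that $\|\Theta\Sigma^{-1/2}\|\le1$ and $\|\Sigma^{-1/2}\|\le q^{-1/2}$. In (a) we may take $R$ symmetric. With $R'=\Sigma^{-1/2}R\Sigma^{-1/2}$, the variance equals $4\|\Theta R'\|_F^2+2q\|R'\|_F^2\le6\|R\|_F^2/q$.

Now rotate so that $\Theta$ vanishes below row $k$. Let $G_1$ and $G_2$ be the first $k$ and last $q-k$ rows of $G$. Then
$$\|F-I\|\le2\|G_1\|/\sqrt q+\|G^\top G-qI\|/q,$$
and (G1) gives (b).

Let $s=s_{\min}(G_2)$. We have $|Tv|\ge s|v|$ and $|\Theta v|\le|Tv|+\|G\||v|$. Hence
$$\|F^{-1}\|\le(1+\|G\|/s)^2+q/s^2.$$
Since $q-2k+1\ge\max\{7,3q/4\}$, (G2) gives $\mathbb E(\sqrt q/s)^6=O(1)$. Hölder's inequality and (G1) give (c). ∎

The last lemma is Assouad's lemma with exceptional events.

**Lemma A.3.** Let $\tau$ be uniform on a sign cube, and let $\mathcal T$ contain at least 90% of the cube. For $\tau\in\mathcal T$, let $P_\tau$ be a law and $\mathcal E_\tau$ an event with $P_\tau(\mathcal E_\tau)\ge0.9$. Suppose that neighbors in $\mathcal T$ have KL divergence at most $1/50$. Then for every coordinate $e$ and every real statistic $g$,
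$$\mathbb E\big[\mathbf 1_{\tau\in\mathcal T}\mathbf 1_{\mathcal E_\tau}(g-\tau_e)^2\big]\ge1/4.$$

*Proof.* At least 80% of the edges in direction $e$ have both ends in $\mathcal T$. On such an edge, Pinsker's inequality shows that the two error probabilities of $\operatorname{sign}(g)$ sum to at least $0.9$. Restricting to the events $\mathcal E_\tau$ leaves at least $0.7$. Finally, $0.8\cdot0.7/2>1/4$. ∎

## B Analysis of the benchmark

### B.1 Proof of Proposition 3.3(i)

**Step 1. Reduction to one column.** Replacing $M$ by a point of its orbit, assume $H=\operatorname{diag}(\eta_1\ge\dots\ge\eta_q)$. The likelihood of $O=[o_1,\dots,o_q]$ is proportional to $\exp\langle Y^\top XM^\top,O\rangle$. The $i$-th column of $Y^\top XM^\top$ can be written as $\sqrt{\eta_i}\,t_i$, where
$$t_i=\sqrt{\eta_i}\,o_i+g_i$$
and the $g_i$ are standard Gaussian vectors, independent of each other and of $O$. Thus $\bar M=\bar OM$, with $\bar O=\mathbb E[O\mid t_1,\dots,t_q]$.

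Negating $(o_j,g_j)$ preserves the joint law and negates only column $j$ of $O-\bar O$. Hence $\mathbb E(O-\bar O)^\top(O-\bar O)$ is diagonal. Fix $j$, and put $w=q+\eta_j$ and $\zeta=\mathbb E|o_j-\bar o_j|^2$. It suffices to show
$$\zeta\ge(1-8\,\mathrm{df}/q)\,q/w. \tag{4}$$

Let $\ell=\#\{i:\eta_i>w\}$, so that $\ell<j$, and let $m=q-\ell-1$. For $i\le\ell$ we have $\eta_i/(\eta_i+q)\ge1/2$. For $i>\ell$ we have $\eta_i+q\le2w$. Therefore
$$\ell+\sum_{i>\ell}\eta_i/w\le2\,\mathrm{df}. \tag{5}$$

**Step 2. Degenerate cases.** If $q\ge2$ and $m<q/2$, then $\ell\ge1$ and $2\ell\ge\ell+1>q/2$. So $\mathrm{df}>q/8$, and (4) is trivial.

If $q=1$, then (4) is trivial for $\eta_1\ge1/7$. For smaller $\eta_1$, the formula $\bar o_1=\tanh(\sqrt{\eta_1}t_1)$ gives $\zeta\ge1-\eta_1(1+\eta_1)\ge1-8\,\mathrm{df}$. We may therefore assume $m\ge q/2$.

**Step 3. Integration by parts.** Condition on $o_1,\dots,o_\ell$. Their orthogonal complement has an orthonormal basis $u_1,\dots,u_{m+1}$. For $i>\ell$, replace $t_i$ and $g_i$ by their projections onto this space.

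The conditional prior is invariant under $O\mapsto e^{sR}O$, where $R=u_au_b^\top-u_bu_a^\top$. The posterior has density proportional to $\exp\sum_{i>\ell}\sqrt{\eta_i}\langle t_i,o_i\rangle$ with respect to it. Apply this change of variables to the integral of $Ro_j$ against that density, and differentiate at $s=0$:
$$\mathbb E\Big[R^2o_j+\sum_{i>\ell}\sqrt{\eta_i}\langle t_i,Ro_i\rangle Ro_j\ \Big|\ \text{data},\,o_1,\dots,o_\ell\Big]=0.$$
Now sum over $a<b$. On the complement, $\sum R^2=-mI$ and $\sum\langle t,Ro\rangle R=to^\top-ot^\top$. It follows that
$$\psi=m\,o_j-\sqrt{\eta_j}\,\big(g_j-\langle g_j,o_j\rangle o_j\big)+\sum_{i>\ell,\,i\ne j}\sqrt{\eta_i}\,\langle g_i,o_j\rangle o_i$$
has mean zero given the data. Moreover,
$$\langle\psi,o_j\rangle=m,\qquad \mathbb E|\psi|^2=m^2+m\eta_j+\sum_{i>\ell,\,i\ne j}\eta_i .$$

**Step 4. Conclusion.** We have $m=\mathbb E\langle\psi,o_j-\bar o_j\rangle$, so $m^2\le\zeta\,\mathbb E|\psi|^2$. Using $m\ge q/2$ and then (5),
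$$\frac q{w\zeta}\le1+\frac{\eta_j(\ell+1)}{wm}+\frac q{m^2}\sum_{i>\ell,\,i\ne j}\frac{\eta_i}w\le1+\frac4q\Big(\ell+\sum_{i>\ell}\frac{\eta_i}w\Big)\le1+\frac{8\,\mathrm{df}}q .$$
This implies (4). ∎

### B.2 Proof of Proposition 3.3(ii)

Let $h_+=\sum_{i\le q}h_i$. By (3), $\Gamma$ is the minimum over $W$ of a matrix that is increasing in $B$. Since $B\preceq I$,
$$\Gamma\preceq(I+X^\top X/q)^{-1}\preceq qL(nC+I)^{-1}.$$
Also $\Gamma\preceq B$ and $\operatorname{rank}\Gamma\le q$. With $s_i$ the singular values of $MC^{1/2}$, so that $ns_i^2\le a_i$, we obtain
$$n\operatorname{tr}(C\Gamma)\le\sum_{i\le q}\min\{ns_i^2,\,qL\}\le qLh_+. \tag{6}$$

The $i$-th eigenvalue of $\mathbb EH=nMCM^\top$ is at most $a_i$. Let $p=\#\{i\le q:a_i\ge q\}$, and let $Q$ project onto the last $q-p$ eigenvectors of $\mathbb EH$. Ky Fan's inequality gives $\mathrm{df}\le p+\operatorname{tr}(QH)/q$. The right side has mean at most $h_+$, so $\mathbb E\,\mathrm{df}^2\lesssim h_+^2$ by (G4). Part (i), (6) and Lemma A.1 yield
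$$n\big(\mathrm{Cost}(M^\circ,M)-\mathrm{OPT}(M)\big)\le8h_+\,\mathbb E[L\,\mathrm{df}]\lesssim h_+^2 .$$

Finally, $\phi_i\ge\min\{i,qh_i^2\}$. The indices $i\le q$ with $qh_i^2\ge i$ form an initial segment $1,\dots,i_0$. Hence
$$h_+^2\le2i_0^2+2q\sum_{i_0<i\le q}h_i^2\le4\Phi .$$
The equality in (ii) is Lemma 3.2. ∎

## C Analysis of the algorithm

Condition on $X$ and rotate the features and samples into its singular bases. We may add or delete pure-noise samples, since none of $\hat M,M^\flat,M^\circ$ uses them. We may thus take $X=\Lambda^{1/2}$ square and $Y^\top=M\Lambda^{1/2}+G$, while $n$ keeps its original value.

Let $P$ project onto the first $k$ coordinates, and let $P^\perp=I-P$. Matrices on these coordinates are padded with zeros when needed. We have $\hat a_j\ge k$ for $j\le k$, and $\hat a_{k+1}<k+1$. Lemma A.1 gives
$$nPCP\preceq2L\Lambda P,\qquad nP^\perp CP^\perp\preceq L(\hat a_{k+1}+1)I,\qquad \hat a_j\le L(a_j+1). \tag{7}$$

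Define $\hat\phi_i$ as in (2) from $\hat a$ and $\hat h$, and put $\hat\Phi=\sum_{i\le\min\{k,q\}}\hat\phi_i$. For $i\le k$,
$$\hat\phi_i\ge\hat h_i,\qquad\hat\phi_i\ge k\min\{1,k/q\}. \tag{8}$$
If $a_i\ge1$, then $\hat h_i\le2Lh_i$, and (7) gives $\hat\phi_i\le4L^2\max\{\phi_i,h_i\}=4L^2\phi_i$. If $a_i<1$ and $i\le k$, then $i\le\hat a_i\le2L$ and $\hat\phi_i\le4L^2/q$. Consequently
$$\hat\Phi\le4L^2\Phi+8L^3/q,\qquad\text{and so}\qquad\mathbb E[L\hat\Phi]\lesssim\Phi+1/q. \tag{9}$$

Let $\Sigma=\Lambda^{1/2}B\Lambda^{1/2}+qI$, whose leading block is $\Sigma_k$. Put $A^\circ=I-q\Sigma^{-1}=W^\circ\Lambda^{1/2}$.

**Lemma C.1.** For $A\in\{A^\circ,A^\flat\}$ and all $i,j$, we have $q\sum_{l\ge j}A_{li}^2\le\hat a_j\hat h_i$.

*Proof.* Since $0\preceq B\preceq I$, we have $0\preceq A\preceq I$ and $A\preceq\Lambda/q$. Let $v$ be column $i$ of $A$ with its first $j-1$ entries set to zero. Then
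$$|v|^4=(v^\top Ae_i)^2\le(v^\top Av)A_{ii}\le|v|^2\hat a_j\hat h_i/q.\qquad∎$$

### C.1 Proof of Proposition 4.1

Assume $k\le q/8$, so that $\hat a_{k+1}<q$. Let $\Pi$ be the projection onto the first $k$ coordinates that is orthogonal for the inner product defined by $\Sigma$. Explicitly, $\Pi=\Sigma_k^{-1}P\Sigma$. Then $\Pi W^\circ P=A^\flat\Lambda_k^{-1/2}$, and hence
$$M^\circ-M^\flat=Y^\top(I-\Pi)W^\circ P+Y^\top W^\circ P^\perp .$$
For fixed $W$, we have $\mathbb E[\|Y^\top W\|_C^2\mid X]=\|\Sigma^{1/2}W\|_C^2$. We bound the two terms in turn.

**Step 1. Retained directions.** We use (7), the minimizing property of $\Pi$, the bound $P^\perp\Sigma P^\perp\preceq2qI$, and Lemma C.1:
$$n\|\Sigma^{1/2}(I-\Pi)W^\circ P\|_C^2\le2L\|\Sigma^{1/2}P^\perp A^\circ P\|_F^2\le4L\sum_{i\le k}\hat a_{k+1}\hat h_i\le4L\hat\Phi .$$

**Step 2. Discarded directions.** The second term contributes $n\operatorname{tr}(CP^\perp\Xi P^\perp)$, where
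$$\Xi=W^{\circ\top}\Sigma W^\circ=M^\top H(H+qI)^{-1}M .$$
This matrix has rank at most $q$, and $\lambda_i(\Xi)\le\hat h_i$. Split $C=C_1+C_2$ spectrally, placing the directions with $a_i>1$ in $C_1$.

Suppose $a_i>1$, so that $h_i\le\phi_i$. We claim that
$$h_i\min\{a_i,\hat a_{k+1}+1\}\le3L\phi_i.$$
For $i>k+1$, this holds because $\hat a_{k+1}+1\le i$. For $i\le k+1$, it follows from
$$h_i\hat a_{k+1}\le\min\{k+1,\;Lh_ia_{k+1}+Lh_i\}\le2L\phi_i.$$
Von Neumann's inequality and (7) now give
$$n\operatorname{tr}(C_1P^\perp\Xi P^\perp)\le\sum_{i\le q:\,a_i>1}\hat h_i\min\{a_i,L(\hat a_{k+1}+1)\}\le6L^3\Phi .$$

Since $nC_2\preceq I$, inequality (8) gives
$$n\operatorname{tr}(C_2P^\perp\Xi P^\perp)\le2n\operatorname{tr}(C_2\Xi)+2\operatorname{tr}(P\Xi)\le2n\operatorname{tr}(C_2\Xi)+2\hat\Phi .$$
To average the first term over $X$, return to the original coordinates. The map $H\mapsto H(H+qI)^{-1}$ is operator concave, so $\lambda_i(\mathbb E\Xi)\le h_i$. Also $\operatorname{rank}\mathbb E\Xi\le q$. Thus
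$$n\operatorname{tr}(C_2\,\mathbb E\Xi)\le\sum_{i\le q}h_i\min\{a_i,1\}\le\Phi.$$
Lemma A.1 and (9) finish the proof. ∎

### C.2 Proof of Proposition 4.2

Suppose first that $k>q/8$. Then $\hat M-M=GP\Lambda_k^{-1/2}-MP^\perp$. By (7), (8) and $\|M\|_F^2\le q$,
$$n\,\mathbb E[\|\hat M-M\|_C^2\mid X]\le2Lqk+L(k+2)q\le5Lqk\le320L\hat\Phi.$$

If $k=0$, then $\hat M=M^\flat=0$. So let $1\le k\le q/8$, and write $\mathcal M^\perp=\mathrm{id}-\mathcal M$. By (7),
$$n\|\hat M-M^\flat\|_C^2\le4L\|T\mathcal M^\perp(A^\flat)\|_F^2+4L\|T\mathcal M(\hat A-A^\flat)\|_F^2 .$$
The expectations in the next two steps are conditional on $X$.

**Step 1. Bias.** A deleted pair $i\le j$ satisfies $\hat a_j\hat h_i<j\le\hat a_j$, and hence $\hat a_j\le\hat a_i<q$. The block of $\Sigma_k$ on such coordinates is at most $2qI$. Therefore, for every $R$,
$$\|\Sigma_k^{1/2}\mathcal M^\perp(R)\|_F^2\le2q\|\mathcal M^\perp(R)\|_F^2. \tag{10}$$
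In row $i$, the deleted positions $j\ge i$ form a final segment. At its first position, $\hat a_j\hat h_i\le\hat\phi_i$. Lemma C.1, symmetry and (10) give
$$\mathbb E\|T\mathcal M^\perp(A^\flat)\|_F^2\le4\hat\Phi.$$

**Step 2. Variance.** A retained position $j\ge i$ satisfies $j\le\hat\phi_i$, so the mask retains at most $2\hat\Phi$ entries. Consider the linear map on $k\times k$ matrices
$$\mathcal L(R)=\Sigma_k^{1/2}\mathcal M\big(q\Sigma_k^{-1/2}R\Sigma_k^{-1/2}\big).$$
Its rank is at most $2\hat\Phi$. Writing $\mathcal M=\mathrm{id}-\mathcal M^\perp$ and using (10) shows that its norm, for the Frobenius inner product, is at most $(1+\sqrt2)\sqrt q\le\sqrt{6q}$.

With $F$ as in Lemma A.2,
$$\|T\mathcal M(\hat A-A^\flat)\|_F^2\le\|F\|\,\|\mathcal L(I-F^{-1})\|_F^2,\qquad I-F^{-1}=(F-I)-(F-I)^2F^{-1}.$$
Lemma A.2(a), applied along the singular directions of $\mathcal L$, gives $\mathbb E\|\mathcal L(F-I)\|_F^2\le72\hat\Phi$. By Cauchy–Schwarz, (G4) and Lemma A.2(b), the factor $\|F\|$ changes this bound only by a constant.

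By Hölder's inequality and Lemma A.2(b, c), the second-order term contributes at most a constant times
$$qk\,\mathbb E\big[\|F\|\,\|F-I\|^4\|F^{-1}\|^2\big]\lesssim k^3/q\le\hat\Phi,$$
where the last step is (8).

In every case the conditional bound is $O(L\hat\Phi)$. Now apply (9). ∎

## D Lower bound

This section proves Theorem 4.3(ii). As in empirical Bayes lower bounds [18], we show that small regret requires estimating an unknown Bayes rule. We then apply Assouad's method to the prior covariance, as in [19].

Let $r$ be $n$ times the worst-case regret of $\tilde M$. It is nonnegative by Lemma 3.2, and we may assume it is finite. Since $a_1\ge1$, we have $\Phi\ge1/q$, so it suffices to prove $r\gtrsim\Phi$.

Take $C$ diagonal, and append zero-variance features if necessary so that $d_1\ge q$. Write
$$X=ZC^{1/2},\qquad\Theta=\sqrt n\,MC^{1/2},\qquad\tilde\Theta=\sqrt n\,\tilde MC^{1/2}.$$
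Then $Y^\top=\Theta Z^\top/\sqrt n+\text{noise}$, and $n\|\tilde M-M\|_C^2=\|\tilde\Theta-\Theta\|_F^2$. Our instances vanish on zero-variance features. The corresponding columns of $Z$ are independent of everything else, so we may regard $(Z,Y)$ as the data.

### D.1 Gaussian priors

Let $0<\varepsilon\le1/100$ be a small parameter. The constants in $\lesssim$ and $\gtrsim$ below do not depend on it. Call $K$ *admissible* if
$$0\preceq K\preceq2\varepsilon q\operatorname{diag}(h)\qquad\text{and}\qquad\operatorname{rank}K\le q.$$
Let $P_K$ be the law of the data when the rows of $\Theta$ are independent $N(0,K/q)$. Let $\Theta_K$ be the corresponding posterior mean.

**Lemma D.1.** For admissible $K$, there is an event $\mathcal E$ with $P_K(\mathcal E)\ge0.99$ and
$$\mathbb E_K\big[\mathbf 1_{\mathcal E}\|\tilde\Theta-\Theta_K\|_F^2\big]\lesssim r+\varepsilon^3\Phi .$$

*Proof.* Let $\mathcal G=\{\|M\|\le1\}$. Since $qh_j\le a_j$, the norm $\|M\|$ is stochastically at most $\sqrt{2\varepsilon/q}$ times the norm of a $q\times q$ standard Gaussian matrix. By (G1), $\Pr(\mathcal G^c)\le\gamma:=e^{-q/(16\varepsilon)}$.

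Given $\Theta^\top\Theta$, the prior is uniform on an orbit, and $\mathcal G$ is determined. Put $\bar\Theta=\mathbb E[\Theta\mid Z,Y,\Theta^\top\Theta]$. Lemma 3.2 gives $\mathbb E[\mathbf 1_{\mathcal G}\|\tilde\Theta-\bar\Theta\|_F^2]\le r$. With $\pi=\Pr(\mathcal G\mid Z,Y)$,
$$\pi(\tilde\Theta-\Theta_K)=\mathbb E[\mathbf 1_{\mathcal G}(\tilde\Theta-\bar\Theta)\mid Z,Y]-\mathbb E[\mathbf 1_{\mathcal G^c}(\Theta-\Theta_K)\mid Z,Y].$$
The total variance of the Gaussian posterior is at most that of the prior, which is $\operatorname{tr}K\le q^2$. By Cauchy–Schwarz, the last term has squared norm at most $(1-\pi)q^2$. Hence
$$\mathbb E\big[\pi^2\|\tilde\Theta-\Theta_K\|_F^2\big]\le2r+2q^2\gamma.$$
Take $\mathcal E=\{\pi\ge1/2\}$, whose complement has probability at most $2\gamma\le0.01$. Finally, $q^2\gamma\le q^3\gamma\,\Phi\lesssim\varepsilon^3\Phi$. ∎

Given $Z$, the columns of $Y$ under $P_K$ are independent $N(0,S_K)$, where $S_K=I+ZKZ^\top/(nq)$. For $S,S'\succeq I$, the symmetrized divergence between $N(0,S)$ and $N(0,S')$ is
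$$\tfrac12\operatorname{tr}[(S-S')S^{-1}(S-S')S'^{-1}]\le\tfrac12\|S-S'\|_F^2.$$
Also $\mathbb E\|ZDZ^\top\|_F^2=n(n+1)\|D\|_F^2+n(\operatorname{tr}D)^2$ for symmetric $D$. Therefore
$$\mathrm{KL}(P_K\,\|\,P_{K'})\le\frac{\|K-K'\|_F^2}q+\frac{(\operatorname{tr}(K-K'))^2}{2nq}. \tag{11}$$

### D.2 The leading directions

Let $m=\lceil\min\{n,q\}/2\rceil$. We prove
$$r+\varepsilon^3\Phi\gtrsim\varepsilon^2\sum_{i\le m}\min\{\phi_i,m\}. \tag{12}$$
The priors in this subsection are supported on the first $m$ coordinates, and $Z$ denotes the corresponding $n\times m$ matrix.

**Step 1. Construction.** For $i\le m$, let $f_i=\max_{i\le j\le m}\min\{j,a_jh_i\}$, attained at $j_i$. Monotonicity of $a_j$ gives $f_i\ge\min\{\phi_i,m\}$. We also have
$$f_i\le qh_ih_j\qquad\text{for all }j\le j_i. \tag{13}$$
Indeed, if $a_{j_i}\le q$, then $f_i\le qh_{j_i}h_i$. Otherwise $h_i=h_j=1$ and $f_i\le m\le q$.

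Let $b_i$ be the largest power of two with $2b_i-1\le j_i$, so that $j_i/4<b_i\le j_i$. Put $v_{ij}=f_i/j_i$ for $b_i\le j<2b_i$, and $v_{ij}=0$ otherwise. Let $\omega_{ij}=\max\{v_{ij},v_{ji}\}^{1/2}\le1$. Then
$$\sum_{i\le j}\omega_{ij}^2\ge\tfrac12\sum_{i,j}v_{ij}\ge\tfrac18\sum_{i\le m}f_i. \tag{14}$$

For signs $\tau_{ij}=\tau_{ji}$ and an absolute constant $\theta\in(0,1]$, define
$$K_\tau=\varepsilon q\operatorname{diag}(h)+\varepsilon\theta\sqrt q\,(\tau_{ij}\omega_{ij})_{ij}=\varepsilon q\operatorname{diag}(h)^{1/2}(I+\theta\Delta)\operatorname{diag}(h)^{1/2}.$$
Here $\Delta_{ij}=\tau_{ij}\omega_{ij}/\sqrt{qh_ih_j}$, read as zero when $\omega_{ij}=0$.

**Step 2. Admissibility.** Assign each pair $\{i,j\}$ to an orientation attaining the maximum in $\omega_{ij}$, and halve the diagonal. This writes $\Delta=\Delta'+\Delta'^\top$. For uniform signs, $\Delta'$ has independent centered entries, and (13) gives
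$$|\Delta'_{ij}|\le b_i^{-1/2}\,\mathbf 1\{b_i\le j<2b_i\}.$$
Rows with $b_i=b$ satisfy $i\le j_i<4b$, and different values of $b$ use disjoint columns. So $\Delta'$ is, up to a row permutation, a direct sum of blocks of size at most $4b\times b$ with entries bounded by $b^{-1/2}$.

Apply (G3) with $t=2\sqrt b$ and sum over $b=1,2,4,\dots$. For a suitable $\theta$, we get $\|\theta\Delta\|\le1$ on a set $\mathcal T$ containing at least 90% of the signs. These $K_\tau$ are admissible. By (11), neighbors in $\mathcal T$ have divergence at most $10\varepsilon^2\le1/50$.

**Step 3. Separation of the Bayes rules.** Put
$$S=Z^\top Z/n,\qquad D_K=K/q+S^{-1},\qquad\Theta_{\rm ls}=Y^\top ZS^{-1}/\sqrt n.$$
Then $\Theta_K=\Theta_{\rm ls}(I-D_K^{-1}S^{-1})$. Under $P_K$ we have $\Theta_{\rm ls}=GD_K^{1/2}$, where $G$ is a $q\times m$ standard Gaussian matrix. Consequently
$$\Theta_K-\Theta_{K'}=q^{-1}\,GD_K^{-1/2}(K-K')D_{K'}^{-1}S^{-1}.$$
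By (G1), (G2) and the choice of $m$, with probability at least $0.95$ the eigenvalues of $S$ lie between two positive absolute constants and $s_{\min}(G)\gtrsim\sqrt q$. Admissible matrices satisfy $\|K/q\|\le1$. On this event, simultaneously for all $\tau'\in\mathcal T$,
$$\|\Theta_{K_\tau}-\Theta_{K_{\tau'}}\|_F^2\gtrsim\|K_\tau-K_{\tau'}\|_F^2/q\gtrsim\varepsilon^2\sum_{i\le j}\omega_{ij}^2(\tau_{ij}-\tau'_{ij})^2 .$$

Let $\hat\tau\in\mathcal T$ minimize $\|\tilde\Theta-\Theta_{K_{\hat\tau}}\|_F$. For $\tau'=\hat\tau$, the left side is at most $4\|\tilde\Theta-\Theta_{K_\tau}\|_F^2$. Intersect the event above with the event of Lemma D.1, and apply Lemma A.3 to each $\hat\tau_{ij}$. Together with (14), this proves (12).

### D.3 The weak directions

Suppose $q>2n$. For $\varepsilon\le1/(100\kappa)$, we prove
$$r+\varepsilon^3\Phi\gtrsim\varepsilon^2\sum_{m<i\le q}\phi_i. \tag{15}$$

Let $K$ be diagonal, with $K_{ii}=\varepsilon qh_i$ for $m<i\le q$ and zero otherwise. It is admissible. For these $i$ we have $a_i\le\kappa n/i\le2\kappa$, so $\phi_i\le a_ih_i\le2\kappa qh_i^2$. It therefore suffices to show that $r+\varepsilon^3\Phi\gtrsim\|K\|_F^2/q$, and we may assume $K\ne0$.

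We compare $P_K$ with $P_0$. We have $\operatorname{tr}K\le\varepsilon\kappa n$ and $\|K\|_F^2\le2\varepsilon^2\kappa^2n$. So (11) bounds their divergence by $2\varepsilon^2\kappa^2\le1/50$.

The Bayes rule for $P_0$ is zero. Under $P_K$,
$$\Theta_K=\frac{Y^\top S_K^{-1}ZK}{q\sqrt n}=\frac{GS_K^{-1/2}ZK}{q\sqrt n},$$
where $G$ is a $q\times n$ standard Gaussian matrix. Each of the following holds with probability at least $0.99$.

- $s_{\min}(G)\gtrsim\sqrt q$, by (G2).
- $\|S_K\|\le2$, by Markov's inequality, since $\mathbb E\operatorname{tr}(S_K-I)\le\varepsilon\kappa/2$.
- $\|ZK\|_F^2\gtrsim n\|K\|_F^2$. Indeed, a nonzero positive semidefinite Gaussian quadratic form $Q$ has $\mathbb Ee^{-uQ}\le(1+2u\,\mathbb EQ)^{-1/2}$, which gives $\Pr[Q\le t\,\mathbb EQ]\le\sqrt{et}$.

Thus $\|\Theta_K\|_F\ge2\beta$ with probability at least $0.97$, for some $\beta$ with $\beta^2\asymp\|K\|_F^2/q$.

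Consider the test that selects $P_K$ when $\|\tilde\Theta\|_F>\beta$. An error under $P_0$, or under $P_K$ on the event just described, places $\tilde\Theta$ at distance at least $\beta$ from the Bayes rule. Lemma A.3 with one sign, together with Lemma D.1, gives (15).

### D.4 Completing the proof

**Case 1: $\phi_1\ge\kappa'q$,** where $\kappa'\ge1$ is a sufficiently large constant depending on $\kappa$.

Let $J=\lfloor\phi_1\rfloor\ge q$. By (2), $a_J\ge J$. Take $\Theta=\theta'\tau$ on the first $J$ coordinates, where $\tau$ is a $q\times J$ sign matrix and $\theta'\le1/10$ is a small absolute constant. By (G3),
$$\|M\|\le\theta'\|\tau\|/\sqrt J\le1$$
for at least 90% of the signs. Neighbors have divergence $2\theta'^2\le1/50$.

Lemma A.3 therefore gives an $M$ with $\|M\|\le1$ and $n\,\mathrm{Cost}(\tilde M,M)\ge\theta'^2qJ/4$. On the other hand, (6) gives $n\,\mathrm{OPT}(M)\lesssim q^2$. For large $\kappa'$, we conclude that $r\gtrsim q\phi_1\ge\Phi$.

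**Case 2: $\phi_1<\kappa'q$.**

We always have $\phi_1^2\le\max_jja_j\le\kappa n$. Hence $\phi_1\lesssim m$, and the right side of (12) is at least a constant times $\varepsilon^2\sum_{i\le m}\phi_i$.

If $q\le2n$, then $m\ge q/4$, and this sum is at least $\Phi/4$ by monotonicity. If $q>2n$, we add (15). In both cases,
$$r+\varepsilon^3\Phi\gtrsim\varepsilon^2\Phi.$$
Choosing $\varepsilon$ small enough, depending only on $\kappa$, gives $r\gtrsim\Phi$. ∎

## E Proofs of the corollaries

### E.1 Proof of Corollary 4.4

Put $J=\nu^{1/(\rho+1)}$, $w=\nu^2/q$ and $D=w^{1/(2\rho+1)}$. We must compare $\Phi+1/q$ with $\min\{qJ,D^2,w\}$. This minimum is at least $1/q$.

*Upper bound.* For $x\ge0$, we have $\min\{j,xj^{-\rho}\}\le x^{1/(\rho+1)}$. Using $h_i\le1$ and $h_i\le a_i/q$ in turn,
$$\phi_i\le\min\big\{J,\ (wi^{-\rho})^{1/(\rho+1)},\ wi^{-2\rho}\big\}.$$
The first bound gives $\Phi\le qJ$, and the third gives $\Phi\lesssim w$. If $w<1$, then $w\le D^2$. If $w\ge1$, sum the second bound over $i\le D$ and the third over $i>D$. This gives
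$$\Phi\lesssim(wD)^{1/(\rho+1)}+wD^{1-2\rho}=2D^2.$$

*Lower bound.* There are three cases.

- If $q\le J$, then $h_i=1$ and $\phi_i\ge\lfloor J\rfloor$ for all $i\le q$.
- If $q>J$ and $w\ge1$, then $1\le D\le J<q$. For $i\le j=\lfloor D\rfloor$, we have $a_j\ge\sqrt{qD}$ and $h_i\ge\sqrt{D/q}$. So $\Phi\ge\lfloor D\rfloor^2$.
- If $w<1$, then $\phi_1\ge w$.

Theorem 4.3 now applies. ∎

### E.2 Proof of Corollary 4.5

Let $Y_+=Y-XM_-^\top$. The pair $(X,Y_+)$ is a sample from the model with matrix $M_+$. Hence $\mathrm{Cost}(\mathcal A,M)\ge\mathrm{OPT}(M_+)$.

Let $W$ be the matrix $W^\circ$ for $M_+$, and put $R_+=\mathbb E\|Y_+^\top W-M_+\|_C^2$. Proposition 3.3 gives $R_+\le\mathrm{OPT}(M_+)+O(\Phi/n)$. By (3),
$$q\,\mathbb E\|W\|_C^2\le R_+\le\|M_+\|_C^2\le\kappa.$$

The matrix $W$ depends only on $XP_\ell$ and satisfies $W=WP_\ell$. The equivariant rule $Y^\top W$ has error
$$Y^\top W-M=(Y_+^\top W-M_+)+M_-X^\top W-M_- .$$
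The last term is orthogonal to the other two in the inner product of $\|\cdot\|_C$. The middle term is centered given $(XP_\ell,Y_+)$, and its mean squared norm is $\|M_-\|_C^2\,\mathbb E\|W\|_C^2$. Therefore
$$\mathrm{OPT}(M)\le R_++(1+\kappa/q)\|M_-\|_C^2 .$$
Combining these bounds with Theorem 4.3(i) proves the corollary. ∎
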